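\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Q{{\bf Q}}
\def\R{{\bf R}}
\def\dd{{\mathrm d}}
\def\eps{\epsilon}
\def\one{{\bf 1}}

\title{Minimizing the Probability of Lifetime Ruin\\ when the Volatility Model Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual consumes at a constant rate and trades a riskless asset and a risky asset without constraints. She observes the current volatility but does not know its dynamics. The noise driving the volatility has constant correlation $\rho\in(-1,1)$ with returns. Let $\psi$ be the minimum probability of lifetime ruin of someone who knows the model. We give one explicit rule that, with any fixed amount of extra initial wealth, has ruin probability $O(\psi^\kappa)$ for every $\kappa<1-\rho^2$, uniformly over all such models. If there are $K$ candidate volatility processes, bounded away from zero and driven by observed Brownian motions, then $O(K^{\rho^2/(1-\rho^2)}\psi^\kappa)$ is attainable for every $\kappa<1$. Neither $1-\rho^2$ nor $\rho^2/(1-\rho^2)$ can be improved, even within the two-factor models of Bayraktar, Hu, and Young.
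\end{abstract}

\section{Introduction}

A member of a defined contribution pension plan has to invest her own savings. An actuary who advises her can state the aim simply: she should not run out of money before she dies. To turn that aim into a portfolio, the actuary needs a model of the market. The current volatility of a stock index can be measured from prices, but there is no agreement about its dynamics. Diffusions with one or two factors, regime switching, and rough volatility are all in use. Advice is worth more if it does not depend on which of these is right.

Earlier work on lifetime ruin has treated (1) the Black--Scholes market (Young, 2004); (2) simple rules for age-dependent mortality (Moore and Young, 2006); (3) penalized ambiguity about the drift (Bayraktar and Zhang, 2015); (4) a small-noise regime in which ruin is rare (Bayraktar and Cohen, 2018); and (5) a known model of stochastic volatility with a fast and a slow factor (Bayraktar, Hu, and Young, 2011). The last of these papers looked for simple, nearly optimal rules. In its numerical experiments, inserting the current volatility into the Black--Scholes strategy did almost as well as the optimal strategy. Here we ask what a rule can guarantee in all volatility models at once.

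We draw on two other lines of work. When the model is known, distortion powers such as $1/(1-\rho^2)$ are familiar from utility maximization (Zariphopoulou, 2001; Tehranchi, 2004; Frei and Schweizer, 2008), and Lemma \ref{lem:holder} is a variant of Tehranchi's inequality. When the model is unknown, universal portfolios attain the best growth rate in a class of strategies (Cover, 1991; Cuchiero, Schachermayer, and Wong, 2019). We borrow Cover's device of dividing capital among funds and Vovk's (1990) exponential weights. Granting the uninformed player extra resources is an idea from the analysis of online algorithms (Sleator and Tarjan, 1985). To our knowledge, the uniform comparison of ruin probabilities, the aggregation inequality of Lemma \ref{lem:agg}, and the matching lower bounds are new.

Section 2 describes the market and defines investment rules. In Section 3, we construct a rule that uses no model, and in Section 4, a rule that combines finitely many models. In Section 5, we show that their exponents are the best possible. Section 6 examines the plug-in rule and the role of extra wealth.

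Our main finding is the exact cost, on the logarithmic scale, of not knowing the model. Give the uninformed individual a fixed amount of extra wealth, too small to make her safe. Suppose that she faces $K$ candidate models, bounded away from zero and driven by Brownian motions that she observes, and that in each of them the informed individual is ruined with probability at most $x$. For exponential lifetimes and the worst such list, the smallest ruin probability that she can guarantee is
\begin{equation}\label{eq:intro}
\min\left\{K^{\rho^2/(1-\rho^2)}\,x,\;\; x^{1-\rho^2}\right\}x^{o(1)},\qquad x\to0 ,
\end{equation}
when $K$ grows as a power of $1/x$. The second term is attained by one rule that uses no list and does not know the drift, the correlation, or the law of mortality. Its guarantee requires no Markov property, stationarity, or bound on the volatility. By contrast, the plug-in rule guarantees no positive power of $x$. These results concern small ruin probabilities. Our constants are large, and we make no claim about numerical accuracy at a ruin probability of, say, five percent.

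\section{The Financial Market, Investment Rules, and Lifetime Ruin}

In this section, we specify the admissible models and rules. We then reduce the comparison of ruin probabilities to an inequality between moments.

Let ${\bf G}=\{{\cal G}_t\}$ be a filtration satisfying the usual conditions, with ${\cal G}_0$ trivial. Let $B^{(2)}$ be a $\bf G$-Brownian motion, and let $B^\perp$ be a Brownian motion independent of ${\cal G}_\infty$. Write ${\bf F}=\{{\cal F}_t\}$ for the augmented filtration generated by $\bf G$ and $B^\perp$. Fix $\rho\in(-1,1)$, and set
\[
\eta=1-\rho^2,\qquad \beta=\rho^2/\eta,\qquad B^{(1)}=\rho B^{(2)}+\sqrt\eta\,B^\perp .
\]
The riskless rate is $r>0$, and the price of the risky asset follows
\[
\dd S_t=S_t\big(\mu\,\dd t+\sigma_t\,\dd B^{(1)}_t\big),\qquad \mu>r .
\]
A \emph{model} is a positive $\bf G$-predictable process $\sigma$ such that $\int_0^t(\sigma_s^2+\sigma_s^{-2})\,\dd s<\infty$ almost surely for all $t$. We write
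\[
\theta_t=\frac{\mu-r}{\sigma_t},\qquad \dd R_t=\theta_t\,\dd t+\dd B^{(1)}_t .
\]
The filtration $\bf G$ may contain jumps and further Brownian motions. Thus, the class includes regime switching, lognormal rough volatility, and the Heston model under the Feller condition. It also includes the model of Bayraktar, Hu, and Young (2011) whenever their correlation matrix is nonsingular. In that case, $\rho$ is the multiple correlation of the return noise with the two factor noises.

The individual consumes at rate $c>0$ and holds the amount $\pi_t$ in the risky asset, so her wealth follows
\[
\dd W_t=(rW_t-c)\,\dd t+\sigma_t\pi_t\,\dd R_t,\qquad W_0=w .
\]
A strategy $\pi$ is \emph{admissible} if it is $\bf F$-progressively measurable and $\int_0^t\sigma_s^2\pi_s^2\,\dd s<\infty$ almost surely for all $t$. Let $\tau_0=\inf\{t:W_t\le0\}$. The time of death $\tau_d$ is independent of ${\cal F}_\infty$, and its law is arbitrary until Section 5. Define
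\[
\psi^\pi(w;\sigma)=\P(\tau_0<\tau_d),\qquad \psi(w;\sigma)=\inf_\pi\psi^\pi(w;\sigma).
\]
The safe level of wealth is $b=c/r$.

A \emph{rule} on a class of models assigns an admissible strategy $\pi[\sigma]$ to each model $\sigma$ in the class. We require that whenever two models agree before a stopping time, their strategies agree almost everywhere before that time. A rule may therefore use all of $\bf F$ and the volatility seen so far, but it is not told the model. We write $\psi^\pi(w;\sigma)$ for the ruin probability of $\pi[\sigma]$.

Let $a(t)=b(1-e^{-rt})$ be the present value of consumption up to time $t$. Then
\begin{equation}\label{eq:X}
e^{-rt}W_t=X_t-a(t),\qquad X_t=w+\int_0^te^{-rs}\sigma_s\pi_s\,\dd R_s .
\end{equation}
Two consequences of \eqref{eq:X} will be used throughout.

\subsection*{Funds}
A \emph{fund} with exposure $u$ is the positive process given by $\dd V_t=V_tu_t\,\dd R_t$ and $V_0=1$, in which $u$ is progressively measurable and locally square integrable. It is the discounted value of a portfolio that keeps the fraction $u_t/\sigma_t$ in the risky asset. Convex combinations of funds are funds.

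Given wealth $a(T)+\Delta$ with $0<\Delta<b$, the individual can \emph{stake} $\Delta$ on $V$. She puts $a(T)$ in the riskless asset, consumes from that account, and puts $\Delta$ in the fund. She sells the fund when $\Delta V$ reaches $b$. By \eqref{eq:X}, she is not ruined by time $T$, and she is never ruined if she sells by time $T$. Hence
\begin{equation}\label{eq:stake}
\P(\tau_0<\tau_d)\le\P(\tau_d>T)\,\P(V_T<b/\Delta).
\end{equation}
For example, the fund with $u\equiv1$ satisfies
\begin{equation}\label{eq:unit}
\ln V_T=B^{(1)}_T-\frac T2+\int_0^T\theta_t\,\dd t .
\end{equation}
Therefore, $\psi(w;\sigma^n)\to0$ whenever $\int_0^T\theta^n_t\,\dd t\to\infty$ in probability for some $T<a^{-1}(w)$.

\subsection*{Shortfall processes}
A \emph{shortfall process} is a $[0,1]$-valued process $M$ on $[0,T]$ that equals a constant $M_0>0$ plus a stochastic integral with respect to $R$. Suppose that $0<w<a(T)$. Given any admissible strategy, stop $X$ when it leaves $(0,a(T))$, and set $M=1-X/a(T)$. If $\tau_0>T$, then $X$ reaches $a(T)$ by time $T$ without having reached zero. Thus, $M$ is a shortfall process with
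\begin{equation}\label{eq:short}
M_0=1-w/a(T),\qquad M_T\le\one_{\{\tau_0\le T\}} .
\end{equation}

In Sections 3--5, the informed individual has wealth $w$ and the uninformed one has wealth $w'$, with $0<w<w'<b$. We set
\begin{equation}\label{eq:const}
\Delta=\frac{w'-w}{2},\qquad L=\frac b\Delta>2,\qquad T=a^{-1}(w+\Delta).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\gamma,p,C>0$ and $0<\kappa\le1$. Suppose that, in the model $\sigma$, a fund $V$ satisfies
\[
\E[V_T^{-\gamma}]\le C\big(M_0^{-p}\,\E[M_T^p]\big)^\kappa
\]
for every shortfall process $M$. Then staking $\Delta$ on $V$ from wealth $w'$ gives a ruin probability of at most $CL^{\gamma+p\kappa}\psi(w;\sigma)^\kappa$.
\end{lemma}

\begin{proof}
Take any admissible $\pi$ from wealth $w$, with ruin time $\tau_0$. Its shortfall process has $M_0=\Delta/(w+\Delta)\ge1/L$. By \eqref{eq:stake}, Markov's inequality, and \eqref{eq:short}, the ruin probability in question is at most
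\[
\P(\tau_d>T)\,CL^{\gamma+p\kappa}\,\P(\tau_0\le T)^\kappa\le CL^{\gamma+p\kappa}\,\psi^\pi(w;\sigma)^\kappa .
\]
Now take the infimum over $\pi$.
\end{proof}

\section{An Investment Rule That Needs No Model}

\subsection{A H\"older-Type Inequality}

For $k>0$, let $V^k$ be the fund with exposure $k\theta$. This is Merton's myopic portfolio for relative risk aversion $1/k$. The following lemma compares it with every strategy, including those that hedge future volatility. Its parameters are chosen so that the distorted expectation of Tehranchi (2004) is controlled by a negative moment of $V^k$.

\begin{lemma}\label{lem:holder}
Let $k,\kappa>0$ and $p,q>1$ satisfy
\begin{equation}\label{eq:pq}
\frac1p+\frac1q=1,\qquad q\rho^2\le1-\kappa,\qquad q\le2-k-\kappa ,
\end{equation}
and set $\gamma=q/k$. For every model, horizon $T$, shortfall process $M$, and event $F\in{\cal G}_T$,
\begin{equation}\label{eq:holder}
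\E\big[\one_F(V^k_T)^{-\gamma}\big]\le\big(M_0^{-p}\,\E[\one_FM_T^p]\big)^\kappa .
\end{equation}
Such $p$ and $q$ exist whenever $\kappa<1-\max\{k,\rho^2\}$.
\end{lemma}

\begin{proof}
For the last assertion, take $q$ close to $1$. Let $A_t=\int_0^t\theta_s^2\,\dd s$ and $c_0=q(2-k-q)/2$, so that $q\kappa/2\le c_0\le1/2$. With $\cal E$ denoting the stochastic exponential,
\begin{equation}\label{eq:Vk}
(V^k_t)^{-\gamma}={\cal E}\Big(-q\int\theta\,\dd B^{(1)}\Big)_t\,e^{-c_0A_t}.
\end{equation}

First suppose that $A_T$ is bounded. We prove \eqref{eq:holder} with $M+\iota$ in place of $M$ and $\chi=\one_F+\iota$ in place of $\one_F$, the right side having $\chi^{1/\kappa}$ under the expectation. Letting $\iota\downarrow0$ then gives the claim. We continue to write $M$ for $M+\iota$.

Define $\Q$ on ${\cal G}_T$ by $\dd\Q/\dd\P={\cal E}(-q\rho\int\theta\,\dd B^{(2)})_T$, and let
\[
N_t=\E^{\Q}\big[\chi\, e^{-c_0(A_T-A_t)}\,\big|\,{\cal G}_t\big].
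\]
Conditioning \eqref{eq:Vk} on ${\cal G}_T$ shows that $N_0=\E[\chi(V^k_T)^{-\gamma}]$. Both $M$ and $N$ are bounded and bounded away from zero. The Kunita--Watanabe decomposition under $\Q$ gives
\[
\dd N_t=c_0\theta_t^2N_t\,\dd t+\kappa N_{t-}z_t\big(\dd B^{(2)}_t+q\rho\,\theta_t\,\dd t\big)+\dd N^\perp_t
\]
for some process $z$ and some $\Q$-local martingale $N^\perp$ with $[N^\perp,B^{(2)}]=0$. By Girsanov's theorem, $N^\perp$ is also a $\P$-local martingale. Because $B^\perp$ is independent of ${\cal G}_\infty$, it remains one in $\bf F$, and $[N^\perp,B^{(1)}]=0$.

Write $\dd M=Mv\,\dd R$, and apply It\^o's formula to $M^pN^{1/\kappa}$. The second-order and jump terms that come from $N^\perp$ are non-negative, since $1/\kappa>1$. The remaining drift, divided by $M^pN^{1/\kappa}$, is
\[
pv(\theta+\rho z)+\frac{p(p-1)}2v^2+\frac{c_0}{\kappa}\theta^2+q\rho\,\theta z+\frac{1-\kappa}2z^2 .
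\]
The sum of the first two terms is at least $-\frac q2(\theta+\rho z)^2$. Hence the whole expression is at least
\[
\Big(\frac{c_0}\kappa-\frac q2\Big)\theta^2+\frac{1-\kappa-q\rho^2}2\,z^2\ge0 .
\]
Thus, $M^pN^{1/\kappa}$ is a bounded submartingale, and $\E[\chi^{1/\kappa}M_T^p]\ge M_0^pN_0^{1/\kappa}$, as required.

This argument did not use the positivity of $\theta$. In general, let $\zeta_n=\inf\{t:A_t\ge n\}$. Apply the result to $\theta\one_{[0,\zeta_n]}$, to $M$ stopped at $\zeta_n$, and to the event $F\cap\{A_T<n\}$. Monotone convergence gives \eqref{eq:holder}.
\end{proof}

\subsection{The Rule and Its Probability of Lifetime Ruin}

Let $k_n=2^{-n}/(\mu-r)$, and define
\[
V^\circ=\sum_{n\ge1}2^{-n}V^{k_n}.
\]
Since $\ln V^k=k\int\theta\,\dd R-k^2A/2$, the process $\sup_nV^{k_n}$ is locally bounded. By dominated convergence for stochastic integrals, $V^\circ$ is a fund. Its $n$th component keeps the fraction $2^{-n}/\sigma_t^2$ in the risky asset.

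Let $\pi^\circ$ be the rule that stakes $\Delta$ on $V^\circ$. Apart from $r$, $c$, and the stake, it uses only prices and the current volatility.

\begin{theorem}\label{thm:free}
Let $0<\kappa<1-\rho^2$. There is a constant $J$, depending only on $\kappa$, $\rho$, and $\mu-r$, such that
\begin{equation}\label{eq:free}
\psi^{\pi^\circ}(w';\sigma)\le\Big(\frac{2b}{w'-w}\Big)^J\,\psi(w;\sigma)^\kappa
\end{equation}
for all $0<w<w'<b$, every model $\sigma$, and every law of $\tau_d$.
\end{theorem}

\begin{proof}
Choose $n$ with $k_n<1-\kappa$, and choose $p$, $q$, and $\gamma$ as in Lemma \ref{lem:holder} for $k=k_n$. We have $V^\circ\ge2^{-n}V^{k_n}$. By \eqref{eq:holder} with $F$ the whole space, Lemma \ref{lem:reduce} applies with $C=2^{n\gamma}\le L^{n\gamma}$. Take $J=(n+1)\gamma+p\kappa$.
\end{proof}

When $\rho=0$, the theorem gives $\psi^{\pi^\circ}(w';\sigma)\le\psi(w;\sigma)^{1-o(1)}$ as $\psi(w;\sigma)\to0$, uniformly over models. If $\mu$ is known and $\rho\ne0$, the same proof shows that a single Merton fund $V^k$ with $k\le\rho^2$ attains every exponent below $1-\rho^2$.

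\section{Combining Finitely Many Models}

In this section, $\bf G$ is the augmented filtration of a finite-dimensional Brownian motion $\bar B$ whose first coordinate is $B^{(2)}$. The individual observes $\bar B$. She knows that the true model is one of $\sigma^1,\dots,\sigma^K$, each of which is bounded away from zero. We write $\theta^i=(\mu-r)/\sigma^i$.

\subsection{A Related Power Utility Problem}

Fix $\gamma>0$, and define
\[
\hat\gamma=\frac\gamma{1+\gamma},\qquad H(\theta,\xi)=\frac{\hat\gamma}2(\theta+\rho\xi_1)^2-\frac12|\xi|^2 .
\]
A Brownian backward equation with bounded terminal value, whose generator is continuous and bounded by a constant times $1+|\xi|^2$, has a solution with bounded first component and square-integrable second component (Kobylanski, 2000). Hence there are pairs $(\ell^i,\xi^i)$, with $\ell^i$ bounded, such that
\begin{equation}\label{eq:bsde}
\dd\ell^i_t=H(\theta^i_t,\xi^i_t)\,\dd t+\xi^i_t\cdot\dd\bar B_t,\qquad\ell^i_T=0 .
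\end{equation}
This is the equation for minimizing $\E[V_T^{-\gamma}]$ in model $i$ (Hu, Imkeller, and M\"uller, 2005). We need only the following property.

\begin{lemma}\label{lem:value}
Let $0<\kappa<1$, $p>1$, and $q=p/(p-1)$ satisfy
\begin{equation}\label{eq:cond}
q\big(\kappa/\hat\gamma+(1-\kappa)\rho^2\big)\le1 .
\end{equation}
Then $\exp(\ell^i_0)\le\big(M_0^{-p}\,\E[M_T^p]\big)^\kappa$ for every shortfall process $M$ in model $i$.
\end{lemma}

\begin{proof}
Drop the index $i$, and put $n=1/\kappa$. As before, we may add a small constant to $M$. Minimizing over the exposure of $M$ shows that the drift of $M^pe^{n\ell}$, divided by that process, is at least
\[
-\frac q2(\theta+n\rho\xi_1)^2+\frac12\Big[n\hat\gamma(\theta+\rho\xi_1)^2+n(n-1)|\xi|^2\Big].
\]
Write $\theta+n\rho\xi_1=(\theta+\rho\xi_1)+(n-1)\rho\xi_1$. By the Cauchy--Schwarz inequality, its square is at most $\kappa/\hat\gamma+(1-\kappa)\rho^2$ times the bracket. By \eqref{eq:cond}, $M^pe^{n\ell}$ is a bounded submartingale.
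\end{proof}

\subsection{Aggregating the Hedging Demands}

Choose weights $\omega_i>0$ that sum to $1$. If the observed volatility is $\sigma$, discard model $i$ at the time $\inf\{t:\int_0^t|\sigma_s-\sigma^i_s|\,\dd s>0\}$. Let $I_t$ be the set of models that remain at time $t$. It always contains the true one. Define
\[
\bar\ell_t=\frac1\eta\ln\sum_{i\in I_t}\omega_ie^{\eta(\ell^i_t-\ell^i_0)},\qquad
\omega_i(t)=\omega_ie^{\eta(\ell^i_t-\ell^i_0-\bar\ell_t)},\qquad
\bar\xi_t=\sum_{i\in I_t}\omega_i(t)\,\xi^i_t .
\]
Let $\bar V$ be the fund with exposure
\begin{equation}\label{eq:ubar}
u_t=\frac{\theta_t+\rho\,\bar\xi_{1,t}}{1+\gamma}\quad(t\le T),\qquad u_t=0\quad(t>T).
\end{equation}
The weights move toward the models in which the individual's prospects have deteriorated the most.

\begin{lemma}\label{lem:agg}
If the true model is $\sigma^j$, then $\E[\bar V_T^{-\gamma}]\le\omega_j^{-\beta}\exp(\ell^j_0)$.
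\end{lemma}

\begin{proof}
The function $\xi\mapsto H(\theta,\xi)+\frac\eta2|\xi|^2$ is concave. Thus, for any convex combination $\xi=\sum_i\lambda_i\xi^i$,
\begin{equation}\label{eq:concave}
\sum_i\lambda_iH(\theta,\xi^i)+\frac\eta2\sum_i\lambda_i|\xi^i-\xi|^2\le H(\theta,\xi).
\end{equation}
For almost every $t$, all models in $I_t$ have the same Sharpe ratio $\theta_t$. Between the times at which models are discarded, It\^o's formula shows that $\bar\ell$ has diffusion coefficient $\bar\xi$, and that its drift is the left side of \eqref{eq:concave} with $\lambda_i=\omega_i(t)$. This drift is therefore at most $H(\theta,\bar\xi)$. Also, $\bar\ell_0\le0$, and the finitely many jumps of $\bar\ell$ are downward.

Now set
\[
\hat\ell=\eta(\ell^j-\ell^j_0)+\rho^2\bar\ell,\qquad\hat\xi=\eta\xi^j+\rho^2\bar\xi .
\]
Apply \eqref{eq:concave} again, with weights $\eta$ and $\rho^2$. The drift $D$ of $\hat\ell$ satisfies
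\begin{equation}\label{eq:gain}
D\le H(\theta,\hat\xi)-\tfrac12\eta^2\rho^2|\xi^j-\bar\xi|^2 .
\end{equation}
The drift of $\bar V^{-\gamma}e^{\hat\ell}$, divided by that process, equals
\[
\frac{\gamma(1+\gamma)}2\Big(u-\frac{\theta+\rho\hat\xi_1}{1+\gamma}\Big)^2+D-H(\theta,\hat\xi).
\]
By \eqref{eq:ubar}, the first term is $\frac12\hat\gamma\rho^2\eta^2(\xi^j_1-\bar\xi_1)^2$. By \eqref{eq:gain}, the sum is non-positive. Hence $\bar V^{-\gamma}e^{\hat\ell}$ is a positive supermartingale that starts at or below $1$. Finally, $\bar\ell_T\ge\eta^{-1}\ln\omega_j-\ell^j_0$, so $\hat\ell_T\ge\beta\ln\omega_j-\ell^j_0$.
\end{proof}

\begin{theorem}\label{thm:list}
Let $0<\kappa<1$. There is a constant $J$, depending only on $\kappa$ and $\rho$, with the following property. For all $0<w<w'<b$, and for any models and weights as in this section, there is a rule $\bar\pi$ such that
\[
\psi^{\bar\pi}(w';\sigma^j)\le\Big(\frac{2b}{w'-w}\Big)^J\,\omega_j^{-\rho^2/(1-\rho^2)}\,\psi(w;\sigma^j)^\kappa,\qquad j=1,\dots,K .
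\]
\end{theorem}

\begin{proof}
Since $\kappa+(1-\kappa)\rho^2<1$, condition \eqref{eq:cond} holds for large $\gamma$ and $p$. Stake $\Delta$ on $\bar V$. This is a rule, because it depends on the true model only through the volatility seen so far. Lemmas \ref{lem:agg}, \ref{lem:value}, and \ref{lem:reduce} give the bound with $J=\gamma+p\kappa$.
\end{proof}

\section{The Exact Cost of Not Knowing the Model}

\subsection{The Minimax Probability of Lifetime Ruin}

In this section, we work in the market of Bayraktar, Hu, and Young (2011). The lifetime is exponential, and $\sigma_t=f(Y_t,Z_t)$, in which $f$ is smooth, positive, bounded, and bounded away from zero. The factors follow
\[
\dd Y_t=\frac1\eps(m-Y_t)\,\dd t+\nu\sqrt{\frac2\eps}\,\dd B^{(2)}_t,\qquad
\dd Z_t=\delta g(Z_t)\,\dd t+\sqrt\delta\,h(Z_t)\,\dd B^{(3)}_t .
\]
Here, $\nu,\delta>0$, and $g$ and $h$ are smooth with at most linear growth. We take $B^{(3)}$ independent of $(B^{(2)},B^\perp)$, and we let $B^{(2)}$ and $B^{(3)}$ generate $\bf G$. Everything except $\eps$ and $f$ is fixed, including $Y_0$ and $Z_0$. We consider two kinds of slow factor.
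\begin{itemize}
\item[(D)] A deterministic trend: $g\equiv1$ and $h\equiv0$. In this case, set $\vartheta=1$.
\item[(R)] A random factor for which $h$ has no zero, such as an Ornstein--Uhlenbeck process. In this case, set $\vartheta=a^{-1}(w')/a^{-1}(w)$, which tends to $1$ as $w'\downarrow w$.
\end{itemize}
Define
\[
{\cal R}(K,x)=\sup\;\inf_{\text{rules }\pi}\;\max_{j\le K}\;\psi^\pi(w';f_j).
\]
The supremum is over $\eps>0$ and over lists $f_1,\dots,f_K$ such that $\psi(w;f_j)\le x$ for all $j$. The rule knows the list and every parameter, including $\eps$, and it observes both factors. It lacks only the index $j$.

\begin{theorem}\label{thm:exact}
Let $0<w<w'<b$ and $s\ge0$. In case {\rm(D)},
\[
\lim_{x\downarrow0}\frac{\ln{\cal R}(\lceil x^{-s}\rceil,x)}{\ln x}=\max\Big\{1-\frac{\rho^2}{1-\rho^2}\,s,\;\;1-\rho^2\Big\}.
\]
In case {\rm(R)}, every limit point of this ratio lies between $\max\{1-\beta s,\eta\}$ and $\max\{\vartheta-\beta s,\vartheta\eta\}$.
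\end{theorem}

Together with Theorems \ref{thm:free} and \ref{thm:list}, case (D) proves \eqref{eq:intro}. In particular, no rule satisfies \eqref{eq:free} with $\kappa>1-\rho^2$, whatever the constant and however close $w'$ is to the safe level. The theorem rests on the following construction.

\begin{proposition}\label{prop:hard}
Assume {\rm(D)} or {\rm(R)}. Let $0<T_1<a^{-1}(w)$ and $T_2>a^{-1}(w')$. Let $I$ be an open interval such that the time $t_i$ spent by $Z$ in $I$ during $[0,T_i]$ is non-random and positive for $i=1,2$. Let $0<\alpha<1/\eta<\alpha'$. There is a constant $C\ge1$ such that, for every $K\ge1$ and $\Lambda>0$, one can choose $\eps$ and $f_1,\dots,f_K$ with
\begin{align}
\psi(w;f_j)&\le Ce^{-\alpha\Lambda t_1}&&\text{for every }j,\label{eq:informed}\\
\sum_{j=1}^K\psi^\pi(w';f_j)&\ge C^{-1}\min\{1,Ke^{-\Lambda t_2}\}^{\alpha'}&&\text{for every rule }\pi .\label{eq:uninformed}
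\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Theorem \ref{thm:free}, and Theorem \ref{thm:list} with $\omega_j=1/K$, show that every limit point is at least $\max\{1-\beta s,\eta\}$.

For the other bound, take $I=(Z_0,Z_0+\delta T_1)$ in case (D) and $I=\R$ in case (R). Then $\vartheta'=t_2/t_1$ equals $1$ in case (D) and $T_2/T_1$ in case (R). Given $x<1$, choose $\Lambda$ so that $Ce^{-\alpha\Lambda t_1}=x$. Let $s'=\min\{s,\vartheta'/\alpha\}$. Apply the proposition with $\lceil x^{-s'}\rceil$ models, and repeat entries to fill the list. Since $e^{-\Lambda t_2}=(x/C)^{\vartheta'/\alpha}$, every limit point is at most
\[
s'+\alpha'(\vartheta'/\alpha-s').
\]
Let $\alpha$ and $\alpha'$ tend to $1/\eta$, and let $\vartheta'$ tend to $\vartheta$. The bound becomes $\vartheta-\beta\min\{s,\vartheta\eta\}=\max\{\vartheta-\beta s,\vartheta\eta\}$.
\end{proof}

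\subsection{Constructing the Models}

We now prove Proposition \ref{prop:hard}. In model $j$, volatility will be constant except when $Y$ makes a rare excursion while $Z$ lies in a set $D_j$. During such an excursion, volatility is so low that the individual can become safe. The informed individual uses the correlation $\rho$ to hedge against the event that no such excursion occurs. The uninformed individual does not know at which times to hedge.

After an affine change of the variable $y$, we may take $m=0$ and $\nu=1$. Fix $\theta_0>0$, and call the model with constant Sharpe ratio $\theta_0$ the \emph{base model}. Set
\[
\Gamma=K\Lambda,\qquad\iota=e^{-\alpha\Lambda t_1}<1 .
\]
With $K$ and $\Lambda$ fixed, we choose four parameters in this order: $n$ large, $N$ large, $\eps$ small, and $\Theta$ large. The constants $C_1,C_2,\dots$ depend on none of these six quantities.

\subsubsection*{Step 1. Rare excursions of the fast factor}
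Let $\phi$ be the even solution of
\[
\phi''-y\phi'=-\eps\Gamma\phi,\qquad\phi(0)=1 .
\]
Then $\phi'(y)=-\eps\Gamma e^{y^2/2}\int_0^ye^{-v^2/2}\phi(v)\,\dd v$. For $y>0$, the function $\phi$ is therefore strictly decreasing and concave as long as it stays positive, so it has a first positive zero $y_\eps$. As $\eps\to0$, we have $\phi\to1$ locally uniformly, and so $y_\eps\to\infty$. Redefine $\phi$ to be zero outside $[-y_\eps,y_\eps]$. For each fixed $t$, the laws of $Y_t$ are tight in $\eps$, so $\phi(Y_t)\to1$ in probability.

Say that there is a \emph{spike} at time $t$ if $|Y_t|\ge y_\eps$. By It\^o's formula,
\begin{equation}\label{eq:mart}
e^{\Gamma(t-t_0)}\phi(Y_t)\,\one_{\{\text{no spike in }[t_0,t]\}},\qquad t\ge t_0,
\end{equation}
is a continuous martingale whose increments are stochastic integrals with respect to $B^{(2)}$. Since $0\le\phi\le1$, it follows that $\P(\text{no spike in }[t_0,t]\mid{\cal F}_{t_0})\to e^{-\Gamma(t-t_0)}$ in $L^1$. By successive conditioning,
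\begin{equation}\label{eq:poisson}
\lim_{\eps\to0}\P(\text{no spike in }E)=e^{-\Gamma|E|}
\end{equation}
for every finite union $E$ of compact intervals, in which $|E|$ is Lebesgue measure. Inner and outer approximation extend this familiar Poisson limit to every compact $E$ whose boundary is null.

\subsubsection*{Step 2. Dividing the range of the slow factor}
For $j=1,\dots,K$, let
\[
D_j=I\cap\bigcup_{i\equiv j\ ({\rm mod}\ K)}\Big(\frac in,\frac{i+1}n\Big),\qquad E_j=\{t\le T_2:Z_t\in\overline{D_j}\}.
\]
Almost surely, the occupation measure of $Z$ on each bounded time interval has an integrable density. This is clear in case (D), and it follows from the occupation times formula in case (R). Since $\partial D_j$ is countable, the compact sets $E_j$ have null boundaries and null pairwise intersections. Moreover, $\one_{D_j}\to\one_I/K$ in the weak-$*$ topology of $L^\infty$ as $n\to\infty$. Hence, almost surely,
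\begin{equation}\label{eq:equi}
|E_j\cap[0,T_i]|\to t_i/K,\qquad i=1,2 .
\end{equation}

Define the open set $O_j=\{(y,z):|y|>y_\eps,\ z\in D_j\}$. Let $\zeta_j$ be the first time that $(Y,Z)$ lies in its closure, and let
\[
F_j=\{\zeta_j>T_2\}=\{\text{no spike in }E_j\},\qquad F=F_1\cup\dots\cup F_K .
\]
Condition on $Z$, which is independent of $Y$. By \eqref{eq:poisson} and inclusion--exclusion,
\[
\lim_{\eps\to0}\P(F)=1-\E\prod_{j}\big(1-e^{-\Gamma|E_j|}\big).
\]
By \eqref{eq:equi}, the right side tends to $1-(1-e^{-\Lambda t_2})^K$ as $n\to\infty$. This number is at least $(1-e^{-1})\min\{1,Ke^{-\Lambda t_2}\}$. Thus, for all large $n$ and then all small $\eps$,
\begin{equation}\label{eq:PF}
\P(F)\ge\tfrac12\min\{1,Ke^{-\Lambda t_2}\}.
\end{equation}

\subsubsection*{Step 3. A martingale that grows while $O_j$ is avoided}
Fix $j$, and let $G_j$ be the event that $(Y,Z)$ does not visit $O_j$ during $[0,T_1]$. Divide $[0,T_1]$ into $N$ equal closed blocks. Call a block \emph{active} if $Z\in D_j$ at its left endpoint, and \emph{good} if $Z\in D_j$ throughout it. The set $\{t\le T_1:Z_t\in D_j\}$ has null boundary. Hence the total lengths of the active blocks and of the good blocks both tend to $|E_j\cap[0,T_1]|$ as $N\to\infty$. By \eqref{eq:equi}, we can choose $n$ and then $N$ so that, for every $j$:
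\begin{itemize}
\item with probability at least $1-\iota$, the active blocks have total length at least $(\Lambda t_1-1)/\Gamma$;
\item the active blocks that are not good have expected total length at most $\iota/\Gamma$.
\end{itemize}

Define $U$ by $U_0=1$ and, on each active block $[t_0,t_0']$ with $\phi(Y_{t_0})>0$, by
\[
U_t=U_{t_0}\,e^{\Gamma(t-t_0)}\,\frac{\phi(Y_t)}{\phi(Y_{t_0})}\,\one_{\{\text{no spike in }[t_0,t]\}} .
\]
Keep $U$ constant on the other blocks. By \eqref{eq:mart}, $U$ is a non-negative continuous local martingale, and $U-1$ is a stochastic integral with respect to $B^{(2)}$.

On $G_j$, almost surely no good block contains a spike. Indeed, the first spike in a block almost surely does not occur at its right endpoint. By the strong Markov property, $|Y|$ exceeds $y_\eps$ at times arbitrarily soon after that spike, and in a good block this is a visit to $O_j$.

For small $\eps$, by \eqref{eq:poisson} and conditioning on $Z$, the other active blocks contain a spike with probability at most $2\iota$. If no active block contains a spike, then $\ln U_{T_1}$ equals $\Gamma$ times their total length, plus at most $2N$ terms $\pm\ln\phi(Y_t)$ at endpoints of blocks. These terms tend to zero in probability as $\eps\to0$. Consequently, for small $\eps$,
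\begin{equation}\label{eq:U}
\P\big(G_j,\ U_{T_1}<e^{\Lambda t_1-2}\big)\le4\iota .
\end{equation}
Fix $\eps$ so that \eqref{eq:PF} holds and \eqref{eq:U} holds for every $j$.

\subsubsection*{Step 4. The informed individual}
Choose a smooth function $\chi_j:\R^2\to[0,1]$ that is positive exactly on $O_j$, and set
\[
f_j=\frac{\mu-r}{\theta_0+\Theta\chi_j}.
\]
This function is smooth, bounded, and bounded away from zero. Let $\Delta_1=w-a(T_1)$ and $L_1=2b/\Delta_1$. The informed individual stakes $\Delta_1$ on the average of two funds $V$ and $V'$. By \eqref{eq:stake},
\begin{equation}\label{eq:two}
\psi(w;f_j)\le\P(G_j,\ V_{T_1}<L_1)+\P(G_j^c,\ V'_{T_1}<L_1).
\end{equation}
Let $V'$ have exposure $1$. On $G_j^c$, we have $\int_0^{T_1}\chi_j(Y_t,Z_t)\,\dd t>0$. By \eqref{eq:unit}, we can choose $\Theta$ so large that the last term of \eqref{eq:two} is at most $\iota$ for every $j$.

To define $V$, let $\zeta$ be the first time that $U\le\iota$, and write $\dd U=U\xi\,\dd B^{(2)}$ before $\zeta$. Choose $k>0$ so that $c_1=1-\alpha\eta-k\rho^2>0$. Let $V$ have exposure $k\rho\xi$ before $\zeta\wedge T_1$ and zero afterward. On $G_j$, this fund has the same value at $T_1$ in model $j$ as in the base model. We may therefore estimate the first term of \eqref{eq:two} in the base model. There, before $\zeta$, the drift of $V^{-\alpha/k}U^\alpha$, divided by that process, is
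\[
-\alpha\rho\theta_0\xi+\frac{\alpha(\alpha+k)}2\rho^2\xi^2+\frac{\alpha(\alpha-1)}2\xi^2-\alpha^2\rho^2\xi^2
=-\alpha\rho\theta_0\xi-\frac{\alpha c_1}2\xi^2\le\frac{\alpha\theta_0^2}{2c_1}.
\]
Hence $\E[V_{T_1}^{-\alpha/k}U_{T_1\wedge\zeta}^\alpha]\le C_1$, and Markov's inequality gives
\[
\P\big(\zeta>T_1,\ U_{T_1}\ge e^{\Lambda t_1-2},\ V_{T_1}<L_1\big)\le C_2\,e^{-\alpha\Lambda t_1}=C_2\,\iota .
\]
Because $U$ is a non-negative supermartingale, we also have $\P(\zeta\le T_1,\ U_{T_1}\ge e^{-2})\le e^2\iota$. Combining these bounds with \eqref{eq:U} and \eqref{eq:two} yields $\psi(w;f_j)\le(5+e^2+C_2)\iota$. This proves \eqref{eq:informed}.

\subsubsection*{Step 5. The uninformed individual}
Let $\pi$ be a rule. Model $j$ agrees with the base model before $\zeta_j$, so $\pi[f_i]$ and $\pi[f_j]$ agree before $\zeta_i\wedge\zeta_j$. Define $\pi^0_t=\pi_t[f_j]$ for the least $j$ with $t<\zeta_j$, and $\pi^0_t=0$ if there is no such $j$. This strategy is admissible in the base model. Let $\tau_0^0$ be its ruin time there, from wealth $w'$.

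On $F_j$, the wealth under $\pi^0$ in the base model agrees up to $T_2$ with the wealth under $\pi[f_j]$ in model $j$. Therefore,
\begin{equation}\label{eq:sum}
\sum_j\psi^\pi(w';f_j)\ge\P(\tau_d>T_2)\,\P(F,\ \tau^0_0\le T_2).
\end{equation}
Choose $\kappa\in(1/\alpha',\eta)$ and $k'\in(0,1-\kappa)$. Since $F\in{\cal G}_{T_2}$, we can apply \eqref{eq:short} and Lemma \ref{lem:holder} in the base model, with $k'$ in place of $k$, to obtain
\[
\P(F,\ \tau^0_0\le T_2)\ge\Big(1-\frac{w'}{a(T_2)}\Big)^p\,\E\big[\one_F(V^{k'}_{T_2})^{-\gamma}\big]^{1/\kappa}.
\]
In the base model, $V^{k'}_{T_2}$ is lognormal. H\"older's inequality, with $v=1/(\kappa\alpha')<1$, gives
\[
\P(F)\le\E\big[\one_F(V^{k'}_{T_2})^{-\gamma}\big]^{v}\;\E\big[(V^{k'}_{T_2})^{\gamma v/(1-v)}\big]^{1-v}.
\]
Thus, the right side of \eqref{eq:sum} is at least $\P(F)^{\alpha'}/C_3$. Now \eqref{eq:PF} yields \eqref{eq:uninformed}, and Proposition \ref{prop:hard} is proved. \qed

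\section{The Plug-In Rule and the Role of Extra Wealth}

In this section, $\tau_d$ is exponential with parameter $\lambda$.

\subsection*{Observation 1}

For constant volatility, the optimal strategy of Young (2004) is
\begin{equation}\label{eq:plug}
\pi_t=\frac{\mu-r}{\sigma^2}\,\frac{b-W_t}{p(\sigma)-1},
\end{equation}
in which $p(\sigma)>1$ solves $(rp-\lambda)(p-1)=p\theta^2/2$. The \emph{plug-in rule} $\pi^c$ replaces $\sigma$ by $\sigma_t$ in \eqref{eq:plug}. It performs well in the examples of Bayraktar, Hu, and Young (2011), but it has no guarantee like \eqref{eq:free}.

\begin{proposition}
Fix $\rho$, $\eps$, and $w,w'\in(0,b)$. There are smooth functions $f_n$, each bounded and bounded away from zero, such that in the models $\sigma^n=f_n(Y)$,
\[
\psi(w;\sigma^n)\to0\qquad\text{and}\qquad\liminf_n\psi^{\pi^c}(w';\sigma^n)>0 .
\]
The same is true if $p(\sigma)$ in \eqref{eq:plug} is replaced by a fixed number $p>1$.
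\end{proposition}

\begin{proof}
Let $\chi_n$ be smooth, $[0,1]$-valued, and positive exactly on $(Y_0-1/n,Y_0+1/n)$. Set $\theta^n=\theta_0+\Theta_n\chi_n(Y)$. If $\Theta_n$ grows fast enough, then $\psi(w;\sigma^n)\to0$ by \eqref{eq:unit}. Under the plug-in rule, $D=1-W/b$ satisfies
\[
\frac{\dd D_t}{D_t}=\Big(r-\frac{\theta_t^2}{p(\sigma_t)-1}\Big)\dd t-\frac{\theta_t}{p(\sigma_t)-1}\,\dd B^{(1)}_t .
\]
We have $\theta^2/(p(\sigma)-1)=2(r-\lambda/p(\sigma))\le2r$ and $\theta^n\ge\theta_0$, so both coefficients are bounded uniformly in $n$. On $[0,1]$, they differ from those of the base model on a set of times whose expected length tends to zero. Hence $\ln D_1$ converges in probability to a non-degenerate normal variable. Ruin occurs on $\{D_1>1,\ \tau_d>1\}$, which proves the first claim.

For fixed $p$, take constant Sharpe ratios $\theta^n=n$. At time $n^{-2}$, the variable $\ln D$ is $rn^{-2}$ plus a non-degenerate normal variable whose law does not depend on $n$. The same conclusion follows.
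\end{proof}

\subsection*{Observation 2}

Some extra wealth is necessary in Theorem \ref{thm:free}, even for deterministic volatility.

\begin{proposition}
Fix $w\in(0,b)$, and consider the class of smooth deterministic models that are bounded and bounded away from zero. No rule $\pi$ on this class has the property that $\psi^\pi(w;\sigma^n)\to0$ whenever $\psi(w;\sigma^n)\to0$.
\end{proposition}

\begin{proof}
Suppose that $\pi$ has this property, and let $T_0=a^{-1}(w)$. For a large enough constant Sharpe ratio $\theta_0$, its ruin probability is less than $\P(\tau_d>T_0)$.

We claim that $\P(\tau_0<T_0)>0$ in that model. Otherwise, \eqref{eq:X} gives $X\ge0$ on $[0,T_0]$ and $X_{T_0}\ge w$. Under an equivalent martingale measure, $X$ is then a supermartingale on $[0,T_0]$, so $X_{T_0}=w$. Hence $\tau_0=T_0$ almost surely, a contradiction.

Choose $t_0<T_0$ with $\P(\tau_0\le t_0)>0$. Let $\theta^n_t=\theta_0+n\chi(t)$, in which $\chi$ is smooth, $[0,1]$-valued, and positive exactly for $t>t_0$. By \eqref{eq:unit}, $\psi(w;\sigma^n)\to0$. The rule acts as before until $t_0$, so its ruin probability is at least $\P(\tau_0\le t_0)\,\P(\tau_d>t_0)$ for every $n$.
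\end{proof}

\subsection*{Observation 3}

A known bound on the Sharpe ratio can replace the extra wealth, and it enters the guarantee only polynomially.

\begin{corollary}
Let $0<w<b$, and suppose that $\theta\le\bar\theta$. Let $\pi$ be the rule that, from wealth $w$, stakes
\[
\Delta=\frac{r\min\{w,b-w\}}{4(r+\lambda+\bar\theta^2)}
\]
on $V^\circ$. With $\kappa$ and $J$ as in Theorem \ref{thm:free},
\[
\psi^\pi(w;\sigma)\le e\,(b/\Delta)^J\,\psi(w;\sigma)^\kappa .
\]
\end{corollary}

\begin{proof}
Let $T_\pm=a^{-1}(w\pm\Delta)$. Then
\[
T_+-T_-\le\frac{2\Delta}{r(b-w-\Delta)}\le\frac1{\lambda+\bar\theta^2}.
\]
Take $n$, $p$, and $\gamma$ from the proof of Theorem \ref{thm:free}. By \eqref{eq:Vk} and $c_0\le1/2$,
\[
\P(\tau_d>T_-)\,\E\big[(V^{k_n}_{T_-})^{-\gamma}\big]\le e\,\P(\tau_d>T_+)\,\E\big[(V^{k_n}_{T_+})^{-\gamma}\big].
\]
By \eqref{eq:stake} at time $T_-$, the ruin probability $\psi^\pi(w;\sigma)$ is at most $(b/\Delta)^{(n+1)\gamma}$ times the left side. By Lemma \ref{lem:holder} and \eqref{eq:short} at time $T_+$, the right side is at most $e\,(b/\Delta)^{p\kappa}\psi(w;\sigma)^\kappa$.
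\end{proof}

In summary, an individual who does not know the volatility model can consume from the riskless asset and stake a small sum on funds that scale their positions by $1/\sigma_t^2$. With any fixed amount of extra wealth, she then secures the fraction $1-\rho^2$ of the optimal ruin exponent, and no rule secures a larger fraction in every model.

\begin{thebibliography}{99}

\bibitem{BC} Bayraktar, E., Cohen, A., 2018. Risk sensitive control of the lifetime ruin problem. Applied Mathematics and Optimization 77, 229--252.

\bibitem{BHY} Bayraktar, E., Hu, X., Young, V.R., 2011. Minimizing the probability of lifetime ruin under stochastic volatility. Insurance: Mathematics and Economics 49, 194--206.

\bibitem{BZ} Bayraktar, E., Zhang, Y., 2015. Minimizing the probability of lifetime ruin under ambiguity aversion. SIAM Journal on Control and Optimization 53, 58--90.

\bibitem{Co} Cover, T.M., 1991. Universal portfolios. Mathematical Finance 1, 1--29.

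\bibitem{CSW} Cuchiero, C., Schachermayer, W., Wong, T.-K.L., 2019. Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. Mathematical Finance 29, 773--803.

\bibitem{FS} Frei, C., Schweizer, M., 2008. Exponential utility indifference valuation in two Brownian settings with stochastic correlation. Advances in Applied Probability 40, 401--423.

\bibitem{HIM} Hu, Y., Imkeller, P., M\"uller, M., 2005. Utility maximization in incomplete markets. Annals of Applied Probability 15, 1691--1712.

\bibitem{Ko} Kobylanski, M., 2000. Backward stochastic differential equations and partial differential equations with quadratic growth. Annals of Probability 28, 558--602.

\bibitem{MY} Moore, K.S., Young, V.R., 2006. Optimal and simple, nearly optimal rules for minimizing the probability of financial ruin in retirement. North American Actuarial Journal 10 (4), 145--161.

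\bibitem{ST} Sleator, D.D., Tarjan, R.E., 1985. Amortized efficiency of list update and paging rules. Communications of the ACM 28, 202--208.

\bibitem{Te} Tehranchi, M., 2004. Explicit solutions of some utility maximization problems in incomplete markets. Stochastic Processes and their Applications 114, 109--125.

\bibitem{Vo} Vovk, V., 1990. Aggregating strategies. In: Proceedings of the Third Annual Workshop on Computational Learning Theory, 371--383.

\bibitem{Yo} Young, V.R., 2004. Optimal investment strategy to minimize the probability of lifetime ruin. North American Actuarial Journal 8 (4), 106--126.

\bibitem{Za} Zariphopoulou, T., 2001. A solution approach to valuation with unhedgeable risks. Finance and Stochastics 5, 61--82.

\end{thebibliography}

\end{document}
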